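\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\Hom}{\mathrm{Hom}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[No uniformly good nodes for flat Gaussians]{Gaussian interpolation on the multivariate ball is not uniformly well-conditioned in the flat regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stable algorithms for interpolation with flat Gaussians are motivated by the expectation that only the basis is ill-conditioned, so that well-chosen nodes give a well-conditioned problem for all small shape parameters. This is true on an interval. We prove that it is false on the unit ball in every dimension $d\ge2$, for isotropic and anisotropic Gaussians. Fix a shape matrix, exponents $0\le a<b$, and $0<\alpha<1$. For large $N$ and any $N$ nodes, a perturbation of the nodes that is smaller than every power of $1/N$ yields a Lebesgue constant of at least $\exp(N^{\alpha/d})$ for one of the shape parameters $N^{-a}$ and $N^{-b}$. The exponent $1/d$ is optimal. In contrast, each single shape parameter in $(0,1]$ admits nodes whose Lebesgue constant stays $O(N)$ under such perturbations. We also show that good nodes for total degree polynomial interpolation are ill-conditioned, in the same sense, for every fixed Gaussian. The cause is a correction of order $1/\log N$ in the distribution of well-conditioned nodes, whose size depends on the shape parameter.
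\end{abstract}

\maketitle

\section{Introduction}
Interpolation with Gaussians is often most accurate when the \emph{shape parameter} $\eps$ is small, and then the collocation matrix is nearly singular. The RBF-QR methods of Fornberg \& Piret \cite{FP}, Fornberg, Larsson, \& Flyer \cite{FLF}, and Fasshauer \& McCourt \cite{FM} remove the powers of $\eps$ from this matrix by a change of basis. Kormann, Lasser, \& Yurova \cite{KLY} extended the approach to anisotropic Gaussians with an arbitrary shape matrix.

A change of basis can only be as good as the interpolation problem itself. For fixed nodes that are unisolvent for the polynomials of some total degree, the Gaussian interpolant tends to the polynomial interpolant as $\eps\to0$ \cite{DF,Sch}. This suggests choosing the nodes as one would for polynomials, clustered towards the boundary, and then varying $\eps$ freely. The experiments in \cite{FLF,KLY} use such clustered nodes. We ask whether any choice of nodes can make the problem well-conditioned for all small $\eps$ as the number $N$ of nodes grows.

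\subsection{The new obstruction}
On the unit ball in dimension $d\ge2$ the answer is no. We measure conditioning by the Lebesgue constant, and we allow for extremely small errors in the nodes. Theorem~\ref{thm:main} shows that for large $N$ no node set is well-conditioned for two shape parameters $N^{-a}$ and $N^{-b}$ with $0\le a<b$. For one of them the amplification of errors is almost exponential in $N^{1/d}$. The same conflict occurs between any fixed Gaussian and polynomial interpolation. The statement does not involve a basis, so no stabilization algorithm can remove this sensitivity.

The mechanism is as follows. Let $n\asymp N^{1/d}$ be the polynomial degree that corresponds to $N$ nodes. From one degree to the next, the eigenvalues of the Gaussian kernel drop by a factor of order $n/\eps^2$. For $d\ge2$, however, the eigenvalues belonging to the single degree $n$ already differ by factors $e^{cn}$. Hence about $n/\log(n/\eps^2)$ consecutive degrees overlap, and the $N$ dominant modes are not the $N$ modes of lowest degree. We prove that well-conditioned nodes have to follow the dominant modes. Their distribution then contains a nonzero term of order $1/\log(n/\eps^2)$, which ties the nodes to the shape parameter.

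\subsection{Previous stability results}
De Marchi \& Schaback \cite{DMS} proved polynomial bounds for the Lebesgue constants of kernels of finite smoothness on quasi-uniform nodes. They observed numerically that infinitely smooth kernels behave worse. Platte \& Driscoll \cite{PD} analyzed the Runge phenomenon for univariate Gaussians, and Platte, Trefethen, \& Kuijlaars \cite{PTK} proved a general impossibility theorem for equispaced samples. These instabilities are cured by clustering the nodes. Indeed, univariate Gaussian interpolation can be compared with polynomial interpolation on arbitrary nodes, by the method of Bos \& De Marchi \cite{BDM} and Yarotsky \cite{Yar}. In any dimension, maximizers of the kernel determinant have a Lebesgue constant of at most $N$ for the kernel they were designed for, see e.g.\ \cite{KST,NYZ}. The spectrum of kernel matrices for fixed nodes and $\eps\to0$ was described by Barthelm\'e \& Usevich \cite{BU}. We are not aware of an earlier superpolynomial lower bound for the Gaussian interpolation problem, as opposed to its matrix, that holds for all node sets.

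The proof uses the equidistribution theorem of Berman, Boucksom, \& Witt Nystr\"om \cite{BBW}. Our comparison of traces with sums over the nodes is in the spirit of Landau \cite{Lan}. Relative spectra of two norms on a graded algebra, which appear in Section~\ref{sec:modes}, were studied in general by Chen \& Maclean \cite{CM}.

\subsection{Organization of the paper}
Section~\ref{sec:problem} states the main theorem and collects basic estimates. In Section~\ref{sec:power}, we show that well-conditioned nodes equilibrate the power function. Section~\ref{sec:modes} describes the dominant modes of the kernel, and Section~\ref{sec:nodes} combines both parts. Section~\ref{sec:sharp} treats the well-conditioned cases and sharpness, and Section~\ref{sec:end} lists what remains open.

\section{Conditioning of Gaussian interpolation}\label{sec:problem}

\subsection{Interpolation problem}
Let $B$ be the closed unit ball of $\R^d$, with maximum norm $\|\cdot\|_\infty$, and let $\PP_m$ be the polynomials of total degree at most $m$. We fix an invertible shape matrix $E\in\R^{d\times d}$. For distinct nodes $X=\{x_1,\dots,x_N\}\subset B$ and $0<\eps\le1$, we interpolate at $X$ with the Gaussians
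\[
\exp\bigl(-\eps^2|E(x-x_j)|^2\bigr),\qquad j=1,\dots,N.
\]
The Lebesgue constant $\Lambda_\eps(X)$ is the largest maximum norm of an interpolant to data in $[-1,1]$. To account for errors in the nodes, we put
\[
\Lambda_\eps^\delta(X)=\sup\bigl\{\Lambda_\eps(X'):\ x_1',\dots,x_N'\in B\text{ distinct},\ |x_j'-x_j|\le\delta\bigr\}.
\]
Throughout, $n$ is defined by $\dim\PP_n\le N<\dim\PP_{n+1}$. If $N=\dim\PP_n$, then $\Lambda_0(X)$ denotes the Lebesgue constant of interpolation by $\PP_n$, with $\Lambda_0(X)=\infty$ if $X$ is not unisolvent.

\begin{theorem}[No uniformly good nodes]\label{thm:main}
Let $d\ge2$, let $E$ be invertible, let $0\le a<b$, and let $\alpha,\beta>0$ with $\alpha+2\beta<1$. There is $N_0$ such that the following holds for every set $X\subset B$ of $N\ge N_0$ nodes, with $\delta=\exp(-N^{\beta/d})$.
\begin{enumerate}
\item[(i)] $\max\{\Lambda^\delta_{N^{-a}}(X),\,\Lambda^\delta_{N^{-b}}(X)\}\ge\exp(N^{\alpha/d})$.
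\item[(ii)] If $N=\dim\PP_n$, then $\max\{\Lambda^\delta_{N^{-a}}(X),\,\Lambda_0(X)\}\ge\exp(N^{\alpha/d})$.
\end{enumerate}
\end{theorem}

The case $a=0$ is that of an arbitrary fixed Gaussian.

\begin{remark}[Meaning for computations]
Suppose $\Lambda^\delta_\eps(X)>2M$. Then either errors in the data are amplified by $M$ at the nodes $X$ themselves, or there are data in $[-1,1]$ whose interpolant changes by at least $M$ when the nodes move by at most $\delta$.
\end{remark}

\subsection{Native space and power function}
Constants $c,C>0$ depend on $d$ and $E$, and in Sections~\ref{sec:power}--\ref{sec:nodes} also on $a,\alpha,\beta$. We always assume that $N$ is large. With $A=2E^TE$, we have
\[
e^{-\eps^2|E(x-y)|^2}=e^{-\eps^2|Ex|^2}\,\Phi(x,y)\,e^{-\eps^2|Ey|^2},\qquad \Phi(x,y)=\exp(\eps^2x^TAy).
\]
The outer factors change Lebesgue constants by at most a constant factor, so we work with $\Phi$. Its native space $H$ is the Fock space: in the variable $z=\eps A^{1/2}x$, the monomials $z^\nu/\sqrt{\nu!}$ form an orthonormal basis. Put
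\[
\sigma_m=\eps^m/\sqrt{m!}.
\]
A homogeneous polynomial $f$ of degree $m$ has $\|f\|_H=[f]_A/\sigma_m$. Here $[f]_A$ is the Bombieri norm in the variable $A^{1/2}x$, which does not depend on $\eps$. On $\PP_m$, multiplication by $x_i$ has $H$-norm at most $C\sqrt{m+1}/\eps$, and $\partial/\partial x_i$ has $H$-norm at most $\eps\sqrt{A_{ii}m}$. For $m\ge1$,
\begin{equation}\label{eq:basic}
\|f\|_H\le C^m\sigma_m^{-1}\|f\|_\infty\quad(f\in\PP_m),\qquad
|f-f_{\le m}|\le C^m\sigma_m\|f\|_H\quad(f\in H),
\end{equation}
where $f_{\le m}$ is the Taylor polynomial. The first bound holds because the coefficients of $f$ are at most $C^m\|f\|_\infty$. The second holds on any fixed ball of $\mathbb C^d$, by the Cauchy--Schwarz inequality.

Let $u_j$ be the cardinal functions. The interpolation operator $I_Xf=\sum_jf(x_j)u_j$ is an orthogonal projection in $H$. We define the power function and two related quantities by
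\[
P(x)=P_X(x)=\max\{|f(x)|:\ \|f\|_H\le1,\ f|_X=0\},\qquad P_*=\max_BP,\qquad p_j=\frac1{\|u_j\|_H}.
\]
With the kernel matrix $\Phi(X)$, the following relations are standard:
\begin{equation}\label{eq:standard}
|f-I_Xf|\le P\,\|f\|_H,\qquad p_j=P_{X\setminus\{x_j\}}(x_j),\qquad P_X(x)^2=\frac{\det\Phi(X\cup\{x\})}{\det\Phi(X)}.
\end{equation}
Every node set satisfies
\begin{equation}\label{eq:apriori}
P_*\ge C^{-n}\sigma_{n+1},\qquad \min_jp_j\le C^n\sigma_{n-1}.
\end{equation}
For the first bound, apply \eqref{eq:basic} to a nonzero element of $\PP_{n+1}$ that vanishes on $X$. For the second, take a functional $\sum_kc_kf(x_k)$ that annihilates $\PP_{n-1}$, scaled so that $\max_k|c_k|=c_j=1$. Applying it to $u_j-(u_j)_{\le n-1}$ gives $1\le NC^n\sigma_{n-1}/p_j$.

\begin{lemma}[Cardinal functions]\label{lem:card}
For all $x\in B$ and all $j$,
\[
|x-x_j|\,|u_j(x)|\le CN\eps^{-1}P(x)/p_j .
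\]
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_N$ be the Gram--Schmidt orthonormalization of the functions $\Phi(\cdot,x_j)$. They span a space $V$. Fix a coordinate $z_i$ and let $\partial=\partial/\partial z_i$. Its adjoint is multiplication by $z_i$, and $\|z_if\|_H^2=\|f\|_H^2+\|\partial f\|_H^2$. Each $\Phi(\cdot,x_j)$ is an eigenfunction of $\partial$, so the matrix $D_{jk}=\langle\partial e_k,e_j\rangle_H$ is upper triangular with bounded diagonal. By Bessel's inequality,
\[
\sum_kD_{jk}^2\le\|z_ie_j\|_H^2=1+\sum_kD_{kj}^2 .
\]
Summing over $j\le r$ gives $\sum_{j\le r<k}D_{jk}^2\le r$. Summing over $r$ then gives $\|D\|\le CN$. Hence $\|z_if\|_H\le CN\|f\|_H$ on $V$. The components of $(x-x_j)u_j(x)$ therefore have norm at most $CN\eps^{-1}/p_j$, and they vanish on $X$.
\end{proof}

\section{Equilibration of the power function}\label{sec:power}
In Sections~\ref{sec:power}--\ref{sec:nodes}, we consider sequences of node sets with $N\to\infty$. We assume $d\ge2$, $a\ge0$, and $\alpha+2\beta<1$, and we put
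\[
\eps=N^{-a},\qquad\delta=\exp(-N^{\beta/d}),\qquad\kappa=\exp(2N^{\alpha/d}).
\]
Thus $\log(1/\delta)\asymp n^\beta$, $\log\kappa\asymp n^\alpha$, and $\sigma_{n\pm1}/\sigma_n=n^{O(1)}$. We call $X$ \emph{stable} if $\sum_j|u_j|\le\kappa$ on $B$. In this section, we show that for stable nodes a bound on the power function in tiny neighborhoods of the nodes extends to the whole ball.

\subsection{Propagation along great circles}
We lift $x\in B$ to $\hat x=(\sqrt{1-|x|^2},x)$ on the sphere $S^d$, and write $\dist(x,y)$ for the geodesic distance of $\hat x$ and $\hat y$. Then $|x-y|\le\dist(x,y)\le C|x-y|^{1/2}$. The next lemma is a version of the classical three intervals inequality.

\begin{lemma}[Propagation]\label{lem:prop}
Let $\sqrt n\le m\le2n$, $K\ge1$, $M\ge0$, and $y\in B$. Suppose that
\[
\|f\|_H\le1/\sigma_{2m},\qquad f(y)=1,\qquad |f|\le Ke^{Mm\dist(\cdot,y)}\ \text{ on }B.
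\]
If $\dist(x,y)\le\rho\le4$ and $0<r\le\rho$, then there is $x'\in B$ with $\dist(x',x)\le r$ and
\[
\log|f(x')|\ge-C\bigl(\log K+(1+m\rho)(1+M\log m)\bigr)\log(2\rho/r).
\]
The constant $C$ is independent of $K$ and $M$.
\end{lemma}
\begin{proof}
Let $\gamma(\theta)$ be the projection to $B$ of a unit speed great circle with $\gamma(0)=y$ and $\gamma(\theta_x)=x$, where $\theta_x=\dist(x,y)$. Then $\dist(\gamma(\theta),\gamma(\theta'))\le|\theta-\theta'|$. By \eqref{eq:basic}, the entire function $F=f\circ\gamma$ differs by at most $1$ from the trigonometric polynomial $F_0=f_{\le3m}\circ\gamma$, both for real $\theta$ and for complex $|\theta|\le40$.

For real $\theta$, we have $\log|F_0(\theta)|\le\log(2K)+Mm\min(|\theta|,\pi)$. In each half plane, $\log|F_0|-3m|\operatorname{Im}\theta|$ is subharmonic and bounded above. The Poisson integral of $\min(|\cdot|,\pi)$ at $\theta$ is at most $C(|\theta|+1/m)\log m$. Hence $|F|\le e^k$ on $|\theta|\le10\rho$, for an integer
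\[
1\le k\le C\bigl(\log K+(1+m\rho)(1+M\log m)\bigr).
\]
Interpolate $F$ at $k+1$ equispaced points of $[\theta_x-r,\theta_x]\subset[-\rho,\rho]$. By Hermite's remainder formula, the error at $0$ is at most $e^k9^{-k-1}\le1/2$. The absolute values of the Lagrange polynomials at $0$ sum to at most $(2k\rho/r)^k/k!\le(2e\rho/r)^k$. Since $F(0)=1$, we have $|F|\ge\frac12(r/(2e\rho))^k$ at one of the points.
\end{proof}

\subsection{From local to global bounds}
We need the following facts from pluripotential theory. For a continuous function $\chi$ on $B$, let $V_\chi$ be the upper regularized supremum of the plurisubharmonic functions of logarithmic growth on $\mathbb C^d$ that are at most $\chi$ on $B$. Let $\mu_\chi$ be its normalized Monge--Amp\`ere measure.
\begin{enumerate}
\item[(P1)] Suppose that sets $Y_m\subset B$ of $\dim\PP_m$ points maximize the modulus of the Vandermonde determinant of $e^{-m\chi}\PP_m$ up to a factor $\exp(o(m^{d+1}))$. Then their normalized counting measures converge weakly to $\mu_\chi$. See \cite{BBW} and \cite[Theorem 13]{BBCL}.
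\item[(P2)] We have $V_\chi=\chi$ almost everywhere with respect to $\mu_\chi$. The unweighted measure is $\mu:=\mu_0=c\,(1-|x|^2)^{-1/2}dx$. See \cite{BBCL}.
\item[(P3)] Two plurisubharmonic functions of the form $\log(1+|z|)+O(1)$ with the same Monge--Amp\`ere measure differ by a constant \cite{BT}.
\end{enumerate}
By (P2) and (P3), $\mu_\chi=\mu$ holds only if $\chi$ is constant.

\begin{theorem}[Equilibration]\label{thm:equil}
Suppose that the sets $X$ are stable, and that each $x_j$ lies in a closed $\dist$-ball $B_j$ of radius $\delta$ on which $P\le p_j$. Then
\begin{equation}\label{eq:equil}
P_*\le e^{o(n)}\min_jp_j .
\end{equation}
\end{theorem}
\begin{proof}
If $P(y)>0$, let $f_y$ be the extremal function in the definition of $P(y)$, scaled so that $f_y(y)=1$. Then $\|f_y\|_H=1/P(y)$ and $|f_y|\le P/P(y)$. In particular, $|f_y|\le p_j/P(y)$ on $B_j$.

\emph{Step 1: effective degree and fill distance.}
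Let $m$ be the least integer with $m\ge\sqrt n$ and $\sigma_m\le P_*$. By \eqref{eq:apriori}, $m\le2n$. Take a maximum point $y$ of $P$, and apply Lemma~\ref{lem:prop} to $f_y$ and the center of $B_j$, with $K=1$, $M=0$, $\rho=4$, and $r=\delta$. This gives $p_j\ge\sigma_me^{-Cmn^\beta}$ for all $j$. Since $\min_jp_j\le e^{-n}$ by \eqref{eq:apriori}, and $\log\sigma_m\ge-Cm\log n$, we get $m\ge cn^{1-\beta}$. As $\beta<1/2$, the minimality of $m$ gives $P_*<\sigma_{m-1}$. Moreover,
\[
s:=n^{\alpha+\beta}\log n=o(m).
\]

Let $k=\lfloor m/2\rfloor$ and $f\in\PP_k$. By \eqref{eq:basic} and \eqref{eq:standard}, $\|f-I_Xf\|_\infty\le\frac12\|f\|_\infty$, so $\|f\|_\infty\le2\kappa\max_X|f|$. Given $y\in B$, put $\rho=\dist(y,X)$ and
\[
f(x)=\sum_\pm T_k\Bigl(x\cdot y\pm\sqrt{1-|x|^2}\sqrt{1-|y|^2}+1-\cos\rho\Bigr),
\]
where $T_k$ is the Chebyshev polynomial. Then $f\in\PP_k$, $|f|\le2$ on $X$, and $f(y)\ge T_k(2-\cos\rho)-1\ge\frac12e^{ck\rho}-1$. Hence
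\begin{equation}\label{eq:fill}
m\dist(y,X)\le Cn^\alpha\qquad\text{for all }y\in B.
\end{equation}

\emph{Step 2: a Lipschitz envelope.}
For a constant $M$ to be chosen, define
\[
\psi(x)=\max_{y\in B}\bigl(\log P(y)-Mm\dist(x,y)\bigr).
\]
This function is $Mm$-Lipschitz, $\psi\ge\log P$, and $\max\psi=\log P_*$. Fix $x$, and let $y$ attain the maximum. Then $P(y)\ge\sigma_me^{-\pi Mm}\ge\sigma_{2m}$, and the triangle inequality gives $|f_y|\le e^{Mm\dist(\cdot,y)}$. Lemma~\ref{lem:prop} at the center of $B_j$, with $\rho=\dist(x_j,y)+\delta$ and $r=\delta$, yields
\begin{equation}\label{eq:contact}
\log p_j\ge\log P(y)-C_M\bigl(1+m\dist(x_j,y)\bigr)n^\beta\log n\qquad\text{for all }j.
\end{equation}

We claim that $m\dist(x,y)\le C_Ms$ for a suitable $M$. Let $x_j$ be a node nearest to $y$, and let $\rho=\dist(x,x_j)$. By \eqref{eq:fill}, it suffices to bound $m\rho$, and we may assume $m\rho\ge1$. From \eqref{eq:fill} and \eqref{eq:contact}, we get $\log p_j\ge\log P(y)-C_Ms$. In particular, $\|u_j\|_H\le1/\sigma_{2m}$. Apply Lemma~\ref{lem:prop} to $u_j$, with base point $x_j$, $K=\kappa$, $r=\rho/2$, and $0$ in place of $M$. We obtain $x'$ with
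\[
\dist(x',x)\le\rho/2,\qquad \log|u_j(x')|\ge-Cn^\alpha-C_0m\rho,
\]
where $C_0$ does not depend on $M$. Since $|x'-x_j|\ge c/m^2$, Lemma~\ref{lem:card} gives $\log P(x')\ge\log P(y)-C_Ms-C_0m\rho$. Therefore
\[
\log P(y)-C_Ms-(C_0+M/2)m\rho\le\psi(x)\le\log P(y)-Mm\rho+C_Mn^\alpha .
\]
The choice $M=2C_0+2$ proves the claim.

Now take $x=x_k$, and use \eqref{eq:contact} with $j=k$. Since $\log P(y)\ge\psi(x_k)$ and $sn^\beta\log n=o(n)$, we obtain
\begin{equation}\label{eq:levels}
\log p_k\ge\psi(x_k)-o(n)\qquad\text{uniformly in }k.
\end{equation}
It remains to show that the oscillation of $\psi$, which is $O(n)$, is in fact $o(n)$.

\emph{Step 3: the envelope is almost constant.}
For all $x\in B$ and all $k$,
\[
|u_k(x)|\le\exp\bigl(\psi(x)-\psi(x_k)+o(n)\bigr).
\]
For $|x-x_k|\ge n^{-2}$, this follows from Lemma~\ref{lem:card} and \eqref{eq:levels}. Otherwise $\psi(x)-\psi(x_k)=O(1)$, and it follows from stability.

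By \eqref{eq:levels} and \eqref{eq:apriori}, $P_*\le C^n\sigma_n$. Put $n'=n-\lceil n/\sqrt{\log n}\,\rceil$. For $f\in\PP_{n'}$, we then have $\|f-I_Xf\|_\infty\le e^{-cn\sqrt{\log n}}\|f\|_\infty$. This error is negligible even against the weight $e^{-\psi}$. Hence
\begin{equation}\label{eq:twosamp}
\|f\|_\infty\le e^{o(n)}\max_X|f|,\qquad
\|e^{-\psi}f\|_\infty\le e^{o(n)}\max_X|e^{-\psi}f|\qquad(f\in\PP_{n'}).
\end{equation}

Suppose that the oscillation of $\psi$ is not $o(n)$. By the Arzel\`a--Ascoli theorem, a subsequence of $(\psi-\max\psi)/n'$ converges uniformly to a nonconstant continuous function $\chi$. Choose $Y\subset X$ with $\dim\PP_{n'}$ points so as to maximize the modulus of the Vandermonde determinant of $e^{-n'\chi}\PP_{n'}$. Applying the second inequality of \eqref{eq:twosamp} in each variable shows that $Y$ satisfies the hypothesis of (P1). Since $\#Y/N\to1$, the normalized counting measures of $X$ converge to $\mu_\chi$. In the same way, the first inequality shows that they converge to $\mu$. So $\chi$ is constant, which is a contradiction.
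\end{proof}

\section{Dominant modes of the anisotropic Gaussian}\label{sec:modes}
This section does not involve the nodes. We diagonalize the native norm, up to constants, in a basis of orthogonal polynomials. We then compare the $N$ dominant basis functions with $\PP_n$.

\subsection{A graded basis}
Let $\|\cdot\|_2$ be the norm of $L^2(\mu)$, and let $V_m=\PP_m\ominus\PP_{m-1}$. The measure $\mu$ is the projection of the uniform measure on $S^d$. Thus $V_m$ consists of the spherical harmonics of degree $m$ that are even in the added coordinate, and
\begin{equation}\label{eq:nik}
\|f\|_\infty\le Cm^{d/2}\|f\|_2\qquad(f\in\PP_m,\ m\ge1).
\end{equation}
Let $\Hom_m$ be the homogeneous polynomials of degree $m$ on $\R^d$, and let $D_m=\dim\Hom_m$. For $f\in\Hom_m$, let $Uf$ be the element of $V_m$ with leading part $f$.

\begin{lemma}[Separation of degrees]\label{lem:U}
The linear map $U$ extends to $H$, with $\|U\|,\|U^{-1}\|\le\exp(\frac12\tr A)$.
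\end{lemma}
\begin{proof}
Put $\bar m=m+(d-1)/2$, and let $(\cdot)_j$ be the rising factorial. The classical formulas for the harmonic decomposition in $\R^{d+1}$, see \cite{DX}, give for $f\in\Hom_m$
\[
Uf=\sum_{j\le m/2}\frac{(-1)^j\Delta^jf}{4^jj!\,(\bar m-j)_j},\qquad
U^{-1}f=\sum_{j\le m/2}\frac{\Delta^jf}{4^jj!\,(\bar m-2j+1)_j}.
\]
We have $\|\Delta^jf\|_H\le(\tr A)^j\,m(m-2)\cdots(m-2j+2)\|f\|_H$. Comparing factor by factor, the product $m(m-2)\cdots(m-2j+2)$ is at most $2^j$ times either rising factorial. Different degrees are orthogonal in $H$. So the $j$-th term of each sum defines an operator of norm at most $(\frac12\tr A)^j/j!$ on $H$.
\end{proof}

We give $\Hom_m$ the Euclidean norm $|f|_\mu=\|Uf\|_2$, and define a self-adjoint operator $h_m$ on this space by
\[
[f]_A=|e^{h_m}f|_\mu .
\]
It does not depend on $\eps$. Applying $U$ to orthonormal eigenvectors of all the $h_m$ gives an orthonormal basis $\varphi_1,\varphi_2,\dots$ of $L^2(\mu)$. To an eigenvector of $h_m$ with eigenvalue $\lambda$, we assign the \emph{level} $\lambda-\log\sigma_m$. We order the basis by increasing levels $t_1\le t_2\le\cdots$. By Lemma~\ref{lem:U},
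\begin{equation}\label{eq:equiv}
c\|f\|_H^2\le\sum_ie^{2t_i}\langle f,\varphi_i\rangle_{L^2(\mu)}^2\le C\|f\|_H^2 .
\end{equation}
We write $S(t)=\operatorname{span}\{\varphi_i:t_i\le t\}$.

For $A=\mathrm{Id}$, the operator $h_m$ is explicit, and we call it $h_m^0$. The space $\Hom_m$ is the sum of the spaces $|x|^{2i}\mathcal Y_\ell$ with $\ell+2i=m$, where $\mathcal Y_\ell$ denotes the harmonic elements of $\Hom_\ell$. These summands are orthogonal for both $|\cdot|_\mu$ and $[\cdot]_{\mathrm{Id}}$. Let $Y\in\mathcal Y_\ell$ have mean square $1$ on $S^{d-1}$. Then $U(|x|^{2i}Y)$ is $Y$ times a monic Jacobi polynomial in $v=|x|^2$, for the weight $v^{\ell+d/2-1}(1-v)^{-1/2}$. The formula for its norm, and the identity $\Delta(|x|^{2i}Y)=4i(i+\ell+d/2-1)|x|^{2i-2}Y$, give for $m\ge2$
\begin{equation}\label{eq:explicit}
\bigl||x|^{2i}Y\bigr|_\mu=\binom mi^{-1}m^{O(1)},\qquad
\bigl[|x|^{2i}Y\bigr]_{\mathrm{Id}}^2=\frac{2^m\,i!\,(d/2)_{m-i}}{m!}.
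\end{equation}
By Stirling's formula, $h_m^0$ acts on this summand as the scalar $m\zeta(\ell/m)+O(\log m)$, where
\[
\zeta(\tau)=\log2-\tfrac14\bigl((1+\tau)\log(1+\tau)+(1-\tau)\log(1-\tau)\bigr).
\]
Since $[\cdot]_A$ and $[\cdot]_{\mathrm{Id}}$ differ by at most $C^m$, it follows that $\|h_m\|\le Cm$ for every $A$.

\subsection{A radial test function}
For operators $F,G$ on $\Hom_m$, put
\[
\Cov(F,G)=D_m^{-1}\tr(FG)-D_m^{-2}\tr F\tr G,\qquad \Var F=\Cov(F,F).
\]
Counted with multiplicity, the ratios $\ell/m$ have the limit density $(d-1)\tau^{d-2}$ on $[0,1]$. Since $\zeta$ is not constant, $\Var(h_m^0/m)$ has a positive limit. This is where $d\ge2$ is essential. The next lemma shows that anisotropy cannot cancel this effect.

\begin{lemma}[Covariance bound]\label{lem:cov}
For every positive definite $A$, we have $\Cov(h_m,h_m^0)\ge\Var h_m^0$.
\end{lemma}
\begin{proof}
We omit the index $m$. In an eigenbasis of $A$, one checks that $[f]_A=[e^\xi f]_{\mathrm{Id}}$, where $\xi=-\frac12x\cdot(\log A)\nabla$. This operator is self-adjoint for $[\cdot]_{\mathrm{Id}}$.

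Let $F,G$ be self-adjoint, and let $e^{2\lambda_i}$ be the eigenvalues of $e^{-2G}e^{2F}$. Then $\sum\lambda_i=\tr(F-G)$, and $\sum\lambda_i^2\ge\tr(F-G)^2$ by the exponential metric increasing property \cite[Theorem 6.1.4]{Bha}. We use this with $(F,G)=(h,h^0)$ in the norm $|\cdot|_\mu$, where the $\lambda_i$ are the eigenvalues of $\xi$. We use it again with $(F,G)=(\xi,-h^0)$ in the norm $[\cdot]_{\mathrm{Id}}$, where the $\lambda_i$ are the eigenvalues of $h$. This gives
\[
\Var\xi\ge\Var(h-h^0),\qquad\Var h\ge\Var(\xi+h^0).
\]
The operator $h^0$ commutes with the orthogonal group, and the average of the conjugates of $\xi$ over that group is a scalar. Hence $\Cov(\xi,h^0)=0$. Adding the two inequalities proves the lemma.
\end{proof}

Let $\Omega=-n^{-2}\sum_{i<k}(x_i\partial_k-x_k\partial_i)^2$. On $|x|^{2i}\mathcal Y_\ell$, it equals $\ell(\ell+d-2)/n^2$. For $m=n+o(n)$ and $\tau=\ell/m$, this is $\tau^2+o(1)$. We approximate $\zeta(\tau)$ uniformly by a polynomial $G(\tau^2)$. By Lemma~\ref{lem:cov} and $\|h_m\|\le Cm$, a sufficiently good fixed approximation satisfies
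\begin{equation}\label{eq:cov}
\Cov\bigl(h_m/n,\,G(\Omega)\bigr)\ge c>0\qquad\text{for }m=n+o(n).
\end{equation}
There is a polynomial $q_0$ with
\[
\frac1\pi\int_0^\pi q_0(\cos^2\theta+\tau^2\sin^2\theta)\,d\theta=G(\tau^2),
\]
because this transform preserves the degree. It also preserves constants. After a common increasing affine change, we may assume that $G$ and $q_0$ map $[0,2]$ into $[1,2]$. Our test function is
\[
q(x)=q_0(|x|^2).
\]
For the Jacobi weight above, the recurrence coefficients at total degree $m$ are $\frac12(1+\tau^2)+o(1)$ on the diagonal and $\frac14(1-\tau^2)+o(1)$ off the diagonal, uniformly in $\ell$. Consequently, for $m=n+o(n)$,
\begin{equation}\label{eq:compress}
\text{the compression of $q$ to $V_m$ is }UG(\Omega)U^{-1}+o(1)\text{ in operator norm.}
\end{equation}
For a subspace $S\subset L^2(\mu)$, we write $\tr(q|S)$ for the trace of the compression to $S$ of multiplication by $q$.

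\subsection{Comparison of neighboring degrees}
The following lemma will be used both here and for the nodes.

\begin{lemma}[Trace comparison]\label{lem:trace}
Let $k\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Let $T$ be self-adjoint with spectrum in $[1,2]$. Let $\Pi$ be the orthogonal projection onto a subspace $S$, and let $Q=\Pi T|_S$. If $\|(1-\Pi)T^if\|\le\eta$ for $0\le i\le k$, then $\|T^kf-Q^k\Pi f\|\le2^{k+1}\eta$.
\item[(b)] Let $Q,Q'$ be self-adjoint with spectra in $[1,2]$ on Euclidean spaces $S,S'$. Let $S_0\subset S$ have codimension $r$, let $K\ge1$, and let $R:S_0\to S'$ be linear, with
\[
\|Rf\|\le K\|f\|,\qquad\|Q^kf\|\le K\|Q'^kRf\|\qquad(f\in S_0).
\]
Then $\tr Q\le\tr Q'+2r+2(K^{2/k}-1)\dim S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The errors $g_i=T^if-Q^i\Pi f$ satisfy $g_i=(1-\Pi)T^if+\Pi Tg_{i-1}$. So $\|g_0\|\le\eta$ and $\|g_i\|\le\eta+2\|g_{i-1}\|$.

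(b) The map $R$ is injective. Let $\lambda_i$ and $\lambda_i'$ be the eigenvalues in decreasing order, and let $i\le\dim S_0$. In the span of the first $i+r$ eigenvectors of $Q$, there is a unit vector $f\in S_0$ such that $Rf$ is orthogonal to the first $i-1$ eigenvectors of $Q'$. Then $\lambda_{i+r}^k\le K^2\lambda_i'^k$. Take $k$-th roots and sum over $i$.
\end{proof}

Let $\Pi_m(s)$ be the spectral projection of $h_m$ for $(-\infty,ns]$, and put
\[
F_m(s)=D_n^{-1}\tr\Pi_m(s),\qquad F_m^G(s)=D_n^{-1}\tr\bigl(G(\Omega)\Pi_m(s)\bigr).
\]
For $m=n+o(n)$, these are distribution functions of positive measures on a fixed compact interval, and $dF_m^G\le2\,dF_m$. By Helly's theorem, every sequence $N\to\infty$ has a subsequence along which $F_{n+\iota}$ and $F^G_{n+\iota}$ converge weakly for $\iota=0,1$. \emph{From now on we work along such a subsequence.} We call the limits $\bar F_\iota$ and $\bar F_\iota^G$. None of this depends on $a$.

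\begin{lemma}[Slow variation]\label{lem:slow}
For every choice of $m=n+o(n)$ with $m\equiv n+\iota\pmod2$, we have $F_m\to\bar F_\iota$ and $F_m^G\to\bar F_\iota^G$ weakly.
\end{lemma}
\begin{proof}
Let $m\le m'$ be two such choices, one of which is $n+\iota$. Let $J:\Hom_m\to\Hom_{m'}$ be multiplication by $|x|^{m'-m}$. It commutes with $\Omega$, and its range has codimension $o(D_n)$. In both norms $|\cdot|_\mu$ and $[\cdot]_A$, it changes lengths by factors between $e^{-w}$ and $e^w$, where $1\le w=o(n)$. For the first norm, this follows from \eqref{eq:explicit}. For the second, it follows from $C^{-j}\le[|x|^{2j}]_A\le C^j$ and the inequalities \cite{BBEM}
\[
\binom{m'}m^{-1/2}[f]_A[g]_A\le[fg]_A\le[f]_A[g]_A\qquad(f\in\Hom_m,\ g\in\Hom_{m'-m}).
\]
By the min-max principle, $F_m(s-2w/n)\le F_{m'}(s)\le F_m(s+2w/n)+o(1)$. This proves the first assertion.

Fix continuity points $s_0<s$ of $\bar F_\iota$. Let $S_0,S,S'$ be the ranges of $\Pi_m(s_0)$, $\Pi_m(s)$, $\Pi_{m'}(s)$. Let $T=G(\Omega)$, with compressions $Q,Q'$ to $S,S'$, and let $k=\lceil\sqrt{nw}\,\rceil=o(n)$. The operators $x_i\partial_j$ have norm at most $Cn$ for $[\cdot]_A$, so $T$ has norm at most $C$ for $[\cdot]_A$. Let $f\in S_0$ with $|f|_\mu=1$, and let $i\le k$. Then $T^if$ and $T^iJf$ have Bombieri norm at most $e^{ns_0+o(n)}$. So they lie within $e^{-n(s-s_0)+o(n)}$ of $S$ and $S'$, respectively.

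By Lemma~\ref{lem:trace}(a), $Q^kf=T^kf$ and $Q'^k\Pi_{m'}(s)Jf=JT^kf$, up to errors $e^{-n(s-s_0)+o(n)}$. Since $|T^kf|_\mu\ge1$, Lemma~\ref{lem:trace}(b) applies with $R=\Pi_{m'}(s)J$ and $K=2e^w$. As $w/k\to0$, it gives
\[
F_m^G(s)\le F_{m'}^G(s)+2\bigl(\bar F_\iota(s)-\bar F_\iota(s_0)\bigr)+o(1).
\]
The same argument with $3-G$ gives this inequality with $m$ and $m'$ exchanged. Now let $s_0\to s$.
\end{proof}

\subsection{The logarithmic correction}
Put $L=\log(n/\eps^2)=(1+2ad)\log n+O(1)$.

\begin{proposition}[Trace over the dominant modes]\label{prop:sum}
Along the chosen subsequence, there is a constant $\Gamma>0$, independent of $a$, such that for every choice of $t=t_N+o(n)$,
\[
\dim S(t)=N+o(N/L),\qquad\tr(q|S(t))=\tr(q|\PP_n)-(\Gamma+o(1))\,N/L .
\]
Moreover, $t_N=-\log\sigma_n+O(n)$ and $S(t)\subset\PP_{2n}$.
\end{proposition}
\begin{proof}
The levels in $V_m$ lie within $Cm$ of $-\log\sigma_m$, and $\log(\sigma_{m-1}/\sigma_m)=\frac12\log(m/\eps^2)$. Since $\dim\PP_{n-1}<N<\dim\PP_{n+1}$, this gives the estimate for $t_N$. It also gives a window $|m-n|\le Cn/L$, such that $S(t)$ contains $V_m$ for $m$ below the window and is orthogonal to $V_m$ for $m$ above it. Inside the window, $S(t)\cap V_m$ corresponds to the range of $\Pi_m(s_m)$, where
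\[
s_m=\frac{t+\log\sigma_m}n=s_n-\frac{(m-n)L}{2n}+o(1),\qquad s_n=O(1).
\]
For each parity of $m$, these points form a grid of step $L/n$, up to $o(1)$. After enlarging the window, the grid extends beyond the supports of the measures $dF_m$ on both sides.

Lemma~\ref{lem:slow} holds for every choice of $m$, so its convergence is uniform over the window. The functions involved are bounded and monotone. Hence, in sums over the window, we may replace $F_m$ and $F_m^G$ by their limits, shift the arguments by $o(1)$, and pass to Riemann integrals, with a total error $o(n/L)$. Note also that $nD_n/N\to d$.

In particular, $\dim S(t)$ changes by $o(N/L)$ when $t$ changes by $o(n)$. Since $\dim S(t_N-1)<N\le\dim S(t_N)$, the first formula follows.

Let $\bar G=(d-1)\int_0^1G(\tau^2)\tau^{d-2}d\tau$, which equals $\bar F^G_\iota(\infty)$ for both $\iota$. We have $\dim S(t)-\dim\PP_n=o(N/L)$, so we may subtract $\bar G$ from $q$. Then \eqref{eq:compress} gives
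\begin{align*}
\tr(q|S(t))-\tr(q|\PP_n)
&=D_n\sum_{m\text{ in window}}(F_m^G-\bar GF_m)(s_m)+o(N/L)\\
&=\frac{dN}L\sum_{\iota=0,1}\int_\R(\bar F_\iota^G-\bar G\bar F_\iota)\,ds+o(N/L).
\end{align*}
Integration by parts shows that the $\iota$-th integral equals $-\lim\Cov(h_{n+\iota}/n,G(\Omega))$. This number is independent of $a$, and it is negative by \eqref{eq:cov}.
\end{proof}

\section{Distribution of well-conditioned nodes}\label{sec:nodes}

\subsection{From sampling to node sums}
Put $k=\lceil n^{(1+\alpha)/2}\rceil$.

\begin{lemma}[Node sums]\label{lem:nodes}
Let $S_0\subset S\subset\PP_{2n}$ be spaces of dimension $N+o(N/\log n)$, with $\|f\|_\infty\le2\kappa\max_X|f|$ for $f\in S$. Suppose that, for $f\in S_0$ and $0\le i\le k$, the functions $q^if$ and $(3-q)^if$ have $L^2(\mu)$-distance at most $4^{-k}\|f\|_2$ from $S$. Then
\[
\sum_jq(x_j)=\tr(q|S)+o(N/\log n).
\]
\end{lemma}
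\begin{proof}
Let $Q$ be the compression of $q$ to $S$, and let $f\in S_0$. The function $q^kf-Q^kf$ has degree at most $3n$. By Lemma~\ref{lem:trace}(a) and \eqref{eq:nik}, its maximum norm is at most $Cn^{d/2}2^{-k}\|f\|_2\le\|f\|_2/(4\kappa)$. Hence
\[
\|Q^kf\|_2\le2\kappa\max_X|Q^kf|\le2\kappa\max_X|q^kf|+\tfrac12\|f\|_2 .
\]
Since $\|f\|_2\le\|Q^kf\|_2$, we get $\|Q^kf\|_2\le4\kappa\max_X|q^kf|$.

Apply Lemma~\ref{lem:trace}(b) with $S'=\R^N$, $Q'=\operatorname{diag}(q(x_j))$, $Rf=f|_X$, and $K=4\kappa$. The bound $\|R\|\le K$ follows from \eqref{eq:nik}. As $K^{2/k}-1=O(n^{(\alpha-1)/2})$, we obtain $\tr(q|S)\le\sum_jq(x_j)+o(N/\log n)$. The same argument for $3-q$ gives the reverse inequality.
\end{proof}

\begin{theorem}[Second term of the node distribution]\label{thm:dist}
Suppose that the sets $X$ are stable and satisfy \eqref{eq:equil} for $\eps=N^{-a}$. Then, along the subsequence of Section~\ref{sec:modes},
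\begin{equation}\label{eq:law}
\sum_{j=1}^Nq(x_j)=\tr(q|\PP_n)-\frac{\Gamma+o(1)}{1+2ad}\,\frac N{\log n}.
\end{equation}
\end{theorem}
\begin{proof}
Take a functional $\sum_ic_if(x_i)$ that annihilates $\varphi_1,\dots,\varphi_{N-1}$, with $\max_i|c_i|=c_j=1$. Let $g$ be $u_j$ minus its $L^2(\mu)$-projection onto these functions. Then $1\le N\|g\|_\infty$. By \eqref{eq:equiv}, $\|g\|_H\le C/p_j$ and $\|g\|_2\le Ce^{-t_N}/p_j$. We approximate $g$ by $g_{\le2n}$ and use \eqref{eq:basic}, \eqref{eq:nik}, and $t_N=-\log\sigma_n+O(n)$. This gives $\|g\|_\infty\le Cn^{d/2}e^{-t_N}/p_j$, so $p_j\le n^Ce^{-t_N}$. By \eqref{eq:equil}, there is $w$ with
\[
P_*\le e^{-t_N+w/2},\qquad n/\log n\le w=o(n).
\]
For $t\le t_N-w$ and $f\in S(t)$, we get $\|f-I_Xf\|_\infty\le CP_*e^t\|f\|_2\le\frac12\|f\|_\infty$. Hence $\|f\|_\infty\le2\kappa\max_X|f|$ on $S(t)$.

Let $W=k\log^2n$. Fewer than $N$ levels lie below $t_N$. So there is $t\in[t_N-2w,t_N-w]$ with
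\[
\dim S(t)-\dim S(t-W)\le N/\lfloor w/W\rfloor=o(N/\log n).
\]
Put $S=S(t)$ and $S_0=S(t-W)$. Multiplication by $q$ has $H$-norm at most $n^C$ on $\PP_{3n}$. For $f\in S_0$ and $i\le k$, \eqref{eq:equiv} shows that the distance of $q^if$ from $S$ is at most
\[
Ce^{-t}\|q^if\|_H\le n^{Ck}e^{-W}\|f\|_2\le4^{-k}\|f\|_2 .
\]
The same holds for $3-q$. Lemma~\ref{lem:nodes} and Proposition~\ref{prop:sum} now give \eqref{eq:law}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Suppose that (i) or (ii) fails for a sequence of sets $X$ with $N\to\infty$. Pass to a subsequence as in Section~\ref{sec:modes}. In both cases, $\Lambda^\delta_\eps(X)<\exp(N^{\alpha/d})$ for $\eps=N^{-a}$.

Let $B_j$ be the closed $\dist$-ball of radius $\delta$ about $x_j$, and let $X'$ maximize $\det\Phi(X')$ over $B_1\times\dots\times B_N$. The maximum is positive, so the points of $X'$ are distinct. Since $|x_j'-x_j|\le\delta$, the set $X'$ is stable. By maximality and \eqref{eq:standard},
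\[
P_{X'}(y)\le P_{X'\setminus\{x_j'\}}(y)\le P_{X'\setminus\{x_j'\}}(x_j')\qquad(y\in B_j).
\]
So Theorems~\ref{thm:equil} and~\ref{thm:dist} apply to $X'$. The sums of $q$ over $X$ and $X'$ differ by $O(N\delta)$. Therefore \eqref{eq:law} holds for $X$.

If (i) fails, the same argument gives \eqref{eq:law} with $b$ in place of $a$, and with the same $q$ and $\Gamma>0$. This is a contradiction.

If (ii) fails, Lemma~\ref{lem:nodes} applies to $X$ with $S=\PP_n$ and $S_0=\PP_{n-k\deg q}$. It gives $\sum_jq(x_j)=\tr(q|\PP_n)+o(N/\log n)$, which again contradicts \eqref{eq:law}. \qed

\section{Well-conditioned cases and sharpness}\label{sec:sharp}
Theorem~\ref{thm:main} needs both $d\ge2$ and two different shapes, and the exponent $1/d$ cannot be increased. Part (a) below follows the method of \cite{BDM,Yar}. Part (b) is a perturbed form of the usual bound for Fekete points.

\begin{proposition}[Upper bounds]\label{prop:upper}
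Let $N$ be large and $\delta=N^{-5}$. The following bounds hold for all $0<\eps\le1$, with $C$ depending only on $d$ and $E$.
\begin{enumerate}
\item[(a)] If $d=1$, the Chebyshev nodes satisfy $\Lambda_\eps^\delta(X)\le C\log N$.
\item[(b)] If $X$ maximizes $\det\Phi(X)$ over $B^N$ for the given $\eps$, then $\Lambda_\eps^\delta(X)\le CN$.
\item[(c)] If $N=\dim\PP_n$, the Fekete points of $\PP_n$ satisfy $\Lambda_\eps^\delta(X)\le C^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $X'$ be a perturbation of $X$ of size at most $\delta$. In (a) and (c), we have $\Lambda_0(X)\le C\log N$ and $\Lambda_0(X)\le N$, respectively. Markov's inequality then gives $\Lambda_0(X')\le2\Lambda_0(X)$. Let $l_j$ be the Lagrange polynomials of $X'$.

(a) For real diagonal matrices $Y,Z$ with entries $y_i,z_i$, the Harish-Chandra--Itzykson--Zuber formula writes $\det(e^{y_iz_j})$ as a constant times the two Vandermonde determinants times $\int\exp\tr(YWZW^*)\,dW$, where the integral is over the unitary group. By Cramer's rule, the $j$-th cardinal function of $X'$ is $l_j(x)$ times a quotient of two such integrals. Their exponents differ by at most $\eps^2A|x-x_j'|\le2A$. Hence $\Lambda_\eps(X')\le C\Lambda_0(X')$.

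(b) For any node set, $|u_j|\le P_{X\setminus\{x_j\}}/p_j$. By \eqref{eq:standard}, this gives $|u_j|\le K$ whenever the determinant is within a factor $K^2$ of its maximum. For the maximizer $X$, we get $|u_j|\le1$ and $p_j\ge P_*$. By \eqref{eq:basic} and \eqref{eq:apriori}, $u_j$ is within $1$ of a polynomial of degree $2n$ on the complex ball of radius $2$. The inequalities of Markov and Cauchy give $|\nabla u_j|\le Cn^2$ on $B$. So the matrix $R=(u_j(x_i'))_{ij}$ has $|\det R|\ge\frac12$. Since $I_X$ is an orthogonal projection, $\Phi(X')\ge R\,\Phi(X)R^T$. Thus $\det\Phi(X')\ge\frac14\det\Phi(X)$, and the cardinal functions of $X'$ are bounded by $2$.

(c) If $f$ vanishes on $X'$, then $\|f\|_\infty\le(1+\Lambda_0(X'))\|f-f_{\le n}\|_\infty$. So $P_{X'}\le C^n\sigma_n$. The $j$-th cardinal function is $I_{X'}l_j$, and it differs from $l_j$ by at most $P_{X'}\|l_j\|_H\le C^n$.
\end{proof}

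Combining this with Theorem~\ref{thm:main} for small $\beta$ gives the following.

\begin{corollary}[Optimal exponent]
Let $d\ge2$, let $E$ be invertible, and let $N=\dim\PP_n\to\infty$. For $\delta=N^{-5}$,
\[
\inf_{X\subset B,\ \#X=N}\ \sup_{0<\eps\le1}\Lambda_\eps^\delta(X)=\exp\bigl(N^{1/d+o(1)}\bigr).
\]
Moreover, the nodes of Proposition~\ref{prop:upper}(b) for $\eps=1$ satisfy $\Lambda_1(X)\le CN$ but $\Lambda_0(X)\ge\exp(N^{1/d-o(1)})$, without any perturbation.
\end{corollary}

\section{Conclusion and Outlook}\label{sec:end}
On an interval, one node set serves all flat Gaussians. On the ball in two or more dimensions, every shape parameter in $(0,1]$ has well-conditioned nodes. For large $N$, however, no node set serves two shape parameters $N^{-a}$ and $N^{-b}$ with $0\le a<b$, once tiny errors in the nodes are allowed. The nodes therefore have to be chosen together with the shape parameter. Since the shape matrix is arbitrary, an affine change of variables gives the same conclusion on every ellipsoid.

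Several questions remain open. Our argument uses compactness and gives no value for $N_0$, so it does not say at which problem sizes the effect becomes visible. Separating two \emph{fixed} shape parameters would require a term of order $N/\log^2N$ in \eqref{eq:law}. We also do not know whether specially structured nodes can escape Theorem~\ref{thm:main} if no perturbation is allowed. Finally, Section~\ref{sec:modes} uses the geometry of the ball, and other domains, in particular the cube, need a separate analysis.

\end{document}
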